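\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\def\Real{\mathbb{R}}
\def\calH{\mathcal{H}}

\title{\LARGE \bf A Short Proof of the Consistency of Partial Observability for PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kang, Xu, and Giraldo proved that the unobservability index of a well-posed PDE, taken on a finite dimensional space for estimation, is the limit of the indices of its ODE approximations, provided that the approximation scheme is well-posed and the output is continuous along approximate trajectories. We give a short proof of their theorem under the same assumptions. The exact and the discrete optimization problems are written on a single unit sphere, and their cost functions are shown to converge uniformly there.
\end{abstract}

\section{Introduction}
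Observability describes how much the output of a system reveals about its state. Kang and Xu \cite{kang-xu1} measure it by an optimization problem: perturb the initial state by a prescribed amount, and find the smallest change in the output that can result. An application to sensor placement can be found in \cite{kang-xu2}. For a partial differential equation (PDE), this problem is solved on an approximating system of ordinary differential equations (ODEs). Since discretization can destroy observability \cite{cohn,zuazua}, the convergence of the computed value has to be proved.

For perturbations in a fixed finite dimensional space, Kang \cite{kang} proved convergence for linear PDEs, and for nonlinear PDEs under an additional assumption on the scheme. The theorem considered here is due to Kang, Xu, and Giraldo \cite[Theorem 1]{kxg}. It covers well-posed nonlinear PDEs with well-posed schemes and continuous outputs. The proofs in \cite{kang,kxg} are the only ones that we know, and they follow a common plan. In \cite{kxg}, one lemma passes from the convergence of discrete initial values to that of trajectories. A second lemma extracts from admissible discrete trajectories a subsequence with an admissible limit. A lower bound is then obtained by contradiction, and an upper bound by a separate construction.

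In this paper, all the optimization problems are placed on the same unit sphere before any limit is taken. The constraint then no longer depends on the discretization, and the theorem follows from one limit of the cost functions and a finite cover of the sphere. The two lemmas, the extraction of subsequences, and the separate treatment of the two bounds are not needed.

The ingredients have earlier sources. The radial rescaling is applied in \cite{kang,kxg} to a single near-optimal perturbation in the proof of the upper bound; here it is applied to all directions at once. The triangle inequality in (\ref{traj}) below also appears in \cite[Lemma 1]{kxg}. The covering argument is the classical proof that continuous convergence is uniform on compact sets \cite{caratheodory,hahn} (see also \cite[Chapter 7]{rockafellar}). Each step is carried out in full, and no result from these works is invoked.

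Section \ref{sec2} illustrates two issues that the proof has to address. The assumptions and definitions are collected in Section \ref{sec3}, and the theorem is proved in Section \ref{sec4}.

\section{Some issues on consistency}
\label{sec2}
The first issue is that discretization changes the set of admissible perturbations. For instance, take $\mathrm{span}\{1,x\}\subset L^2(0,1)$ and the grid norm whose square is $\frac1N\sum_{k=1}^N w(k/N)^2$, $N\geq 2$. The function $1$ has norm one in both senses. The squared norm of $x$ is $\frac13$ in $L^2$, but on the grid it is
$$\frac13+\frac1{2N}+\frac1{6N^2}.$$
Thus the discrete sphere is not even a dilation of the exact one. For this reason each direction will be rescaled by its own factor.

The second issue is that convergence for each fixed perturbation is not enough. The functions $\min\{1,|N\theta-1|\}$ converge to $1$ at every $\theta\in[0,1]$, although each has minimum $0$. For this reason the direction will be allowed to vary as $N\to\infty$.

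\section{Partial observability}
\label{sec3}
The setting is that of \cite{kxg}. Let $X$ be a Banach space of functions on an open set $\Omega\subset\Real^n$, and consider
\begin{equation}
\label{pde}
u_t=F(t,u,u_x,\cdots)\quad\mbox{in }\Omega\times(0,T].
\end{equation}
Initial values belong to a subspace $V_0$ of $X$. Solutions belong to a subspace $V$ of $C^0([0,T],X)$, which incorporates any boundary conditions. We write $\|z\|_\infty=\max_{0\leq t\leq T}\|z(t)\|_X$. The output of a trajectory $z$ is $y_z(t)=\calH(z(t))$, where $\calH:X\to\Real^p$ may be nonlinear, and outputs lie in a space with norm $\|\cdot\|_Y$. The {\it space for estimation} is a subspace $W\subset V_0$ with a finite basis $e_1,\cdots,e_s$, $s\geq1$.

An approximation scheme consists of ODEs and linear mappings
\begin{equation}
\label{ode}
du^N/dt=F^N(t,u^N),\qquad P^N:V_0\to\Real^N,\qquad \Phi^N:\Real^N\to X,
\end{equation}
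together with a norm $\|\cdot\|_N$ on each $\Real^N$. Set $W^N=P^N(W)$. We denote by $U(v)$ the solution of (\ref{pde}) with initial value $v$. We denote by $U^N(v)$ the function $t\mapsto\Phi^N(u^N(t))$, where $u^N$ is the solution of the ODE with $u^N(0)=P^Nv$.

The following are the assumptions of \cite{kxg}. The first is the well-posedness of the PDE, the next two are the well-posedness of the scheme, and the last is the continuity of the output.
\begin{itemize}
\item[(A1)] There is an open subset $D_0$ of $V_0$ such that $U(v)\in V$ exists and is unique for $v\in D_0$, and depends continuously on $v$ in the norm $\|\cdot\|_\infty$.
\item[(A2)] For each bounded set $B\subset D_0$ there are $M,\alpha>0$ such that
$$\|U^N(v)-U(v)\|_\infty\leq MN^{-\alpha},\qquad v\in B.$$
In particular, the ODE trajectories starting in $P^N(D_0)$ exist on $[0,T]$.
\item[(A3)] For each $w\in W$, we have $\|w\|_X=(1+a_N)\|P^Nw\|_N$ with $a_N\to0$.
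\item[(A4)] There is $N_0$ such that, if a sequence $z_k$ in $C^0([0,T],\bigcup_{N\geq N_0}\Phi^N(\Real^N))$ converges uniformly to $z\in V$, then $\|y_{z_k}-y_z\|_Y\to0$.
\end{itemize}
We allow $a_N$ to depend on $w$, which is the weaker of the two ways to read (A3). All that we use from (A3) is
\begin{equation}
\label{norms}
P^Nw\neq0\quad\mbox{and}\quad\lim_{N\to\infty}\|P^Nw\|_N=\|w\|_X\qquad\mbox{for each nonzero }w\in W.
\end{equation}

Fix $\rho>0$ and a nominal initial value $u_0\in W\cap D_0$.

\begin{definition}
\label{def1}
Suppose that the sphere $\Sigma=\{v\in W:\|v-u_0\|_X=\rho\}$ lies in $D_0$, and let
$$\epsilon=\inf_{v\in\Sigma}\|y_{U(v)}-y_{U(u_0)}\|_Y.$$
The unobservability index of $u_0$ at the level $\rho$ is $\rho/\epsilon$.
\end{definition}

\begin{definition}
\label{def2}
Let $\Sigma^N=\{\xi\in W^N:\|\xi-P^Nu_0\|_N=\rho\}$, and let
$$\epsilon^N=\inf\|y_{\Phi^N(\hat u^N)}-y_{U^N(u_0)}\|_Y,$$
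where $\hat u^N$ ranges over the solutions of the ODE in (\ref{ode}) with $\hat u^N(0)\in\Sigma^N$. The unobservability index of $P^Nu_0$ in $W^N$ is $\rho/\epsilon^N$.
\end{definition}

\section{The consistency of observability}
\label{sec4}

\begin{theorem}[Kang, Xu, and Giraldo \cite{kxg}]
\label{thm}
Assume (A1)--(A4). Let $u_0\in W\cap D_0$, and suppose that $\Sigma\subset D_0$ and $\Sigma^N\subset P^N(D_0)$. Then
$$\lim_{N\to\infty}\epsilon^N=\epsilon.$$
\end{theorem}

{\it Proof}. Let $S$ be the unit sphere of $W$. For $h\in S$, put
$$\begin{array}{ll}
v(h)=u_0+\rho h, & J(h)=\|y_{U(v(h))}-y_{U(u_0)}\|_Y,\\[4pt]
v_N(h)=u_0+\rho h/\|P^Nh\|_N,\quad & J_N(h)=\|y_{U^N(v_N(h))}-y_{U^N(u_0)}\|_Y.
\end{array}$$
Then $v(S)=\Sigma$ and $P^N(v_N(S))=\Sigma^N$, a point $P^N(u_0+w)$ of $\Sigma^N$ with $w\in W$ being reached at $h=w/\|w\|_X$. Hence $\epsilon=\inf_SJ$ and $\epsilon^N=\inf_SJ_N$, so that
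\begin{equation}
\label{main}
|\epsilon^N-\epsilon|\leq\sup_S|J_N-J|.
\end{equation}

Fix $h\in S$, and let $N\to\infty$ and $g\to h$ in $S$ jointly, that is, along arbitrary sequences $N_k\to\infty$ and $g_k\to h$. Writing $g-h=\sum c_ie_i$, we have $\|P^N(g-h)\|_N\leq\sum|c_i|\,\|P^Ne_i\|_N\to0$ by (\ref{norms}). Thus $\|P^Ng\|_N\to1$ and $v_N(g)\to v(h)$. Since $D_0$ is open, $v_N(g)$ eventually stays in a bounded neighborhood $B\subset D_0$ of $v(h)$. By (A2) and (A1),
\begin{equation}
\label{traj}
\|U^N(v_N(g))-U(v(h))\|_\infty\leq MN^{-\alpha}+\|U(v_N(g))-U(v(h))\|_\infty\to0.
\end{equation}
Also $U^N(u_0)\to U(u_0)$ uniformly by (A2). Therefore (A4) gives
\begin{equation}
\label{joint}
J_N(g)\to J(h)\qquad\mbox{as }N\to\infty,\ g\to h.
\end{equation}

Let $\eta>0$. By (\ref{joint}), each $h\in S$ has an open neighborhood $O_h\subset S$ on which $|J_N-J(h)|\leq\eta$ for all $N$ beyond some $N_h$. As (\ref{joint}) includes the pointwise convergence $J_N\to J$, we also have $|J-J(h)|\leq\eta$ on $O_h$. So $|J_N-J|\leq2\eta$ on $O_h$ for $N\geq N_h$. Finitely many of the sets $O_h$ cover the compact sphere $S$. Hence the right side of (\ref{main}) is at most $2\eta$ for all large $N$. $\square$\\

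\noindent{\bf Remark}. The proof shows that $J_N\to J$ uniformly on $S$. It also shows that $J$ is continuous, although (A4) concerns only sequences of approximate trajectories. Consequently, the infimum $\epsilon$ is attained. Moreover, if $J_N(h_N)-\epsilon^N\to0$, then by (\ref{joint}) every limit point $h$ of $h_N$ satisfies $J(h)=\epsilon$, so it is a least observable direction for the PDE.\\

\noindent{\bf Remark}. The hypothesis $\Sigma^N\subset P^N(D_0)$ serves only to make $J_N$ defined, and it holds automatically for large $N$. Indeed, the limit $v_N(g)\to v(h)\in D_0$ was obtained without it. We may therefore choose $O_h$ and $N_h$ so that $v_N(O_h)\subset D_0$ for $N\geq N_h$, and the finite cover gives $v_N(S)\subset D_0$ for large $N$.\\

\noindent{\bf Remark}. As in \cite{kxg}, we have spoken of {\it the} ODE trajectory with a given initial value. If there are several, and (A2) holds for each of them, fix the nominal one and define $J_N(h)$ as the infimum over those starting at $P^Nv_N(h)$. The limit (\ref{traj}) holds for every choice of trajectories. So (\ref{joint}) remains true, and the rest of the proof is unchanged.

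\section{Conclusions}
The consistency theorem of \cite{kxg} has been proved, under its original assumptions, by writing the exact and the discrete problems on the unit sphere of the space for estimation. The well-posedness and continuity assumptions give one joint limit of the cost functions. The finite dimension of the space makes this limit uniform, and the convergence of the optimal values follows.

\end{document}
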